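# An elementary proof of finite length for inexact inertial descent on inf-compact convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balhag and Jourani state that, for a continuously differentiable inf-compact convex function whose regularization has a concave conditioner near zero, the sequences of an abstract inexact inertial descent scheme have finite length and converge to a minimizer. We give a short, self-contained proof of these two assertions, without the concavity assumption. It uses only the gradient inequality and one lemma on affine functions. Their theorem also contains an estimate of the distance to the limit, which is false as printed. We prove it with an additional error term and with a constant depending on the dimension and on the constants of the scheme. Two examples show that the error term and the dependence on the dimension are both necessary.

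**Keywords:** Convex minimization, Inexact descent methods, Finite length, Conditioner, Self-contracted curves.

**Mathematics Subject Classification:** 90C25, 65K05, 52A41

## 1 Introduction

The usual way to show that a descent sequence has finite length is to combine a sufficient decrease condition and a relative error condition with the Kurdyka–Łojasiewicz (KL) inequality. This principle was put in abstract form in [1], and extended to inexact and inertial methods in [9, 12, 14]. For convex functions, suitable error bounds imply the KL inequality [6]. Convexity alone does not, even in the plane [5].

Let $\mathcal H$ be a real Hilbert space and let $f:\mathcal H\to\mathbb R$ be convex, continuously differentiable and inf-compact, with $\min f=0$. Consider the regularization $H$ of $f$ and its canonical conditioner $\mu_H$ (see [15]):

$$H(u,v)=f(u)+\tfrac12\|u-v\|^2,\qquad \mu_H(t)=\sup\{d(z,\operatorname{argmin}H):\ H(z)\le t\}.$$

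Balhag and Jourani [2] study sequences $(x_k)_{k\ge0}$ in $\mathcal H$ and $(z_k)_{k\ge0}$ in $\mathcal H\times\mathcal H$ such that, for every $k\ge1$:

$(H_1)$ $\quad a_k\|x_{k+1}-x_k\|^2+b_k\|x_k-x_{k-1}\|^2\le H(z_k)-H(z_{k+1})$;

$(H_2)$ $\quad c_k\|\nabla H(z_k)\|\le\|x_{k+1}-x_k\|+\|x_k-x_{k-1}\|+\varepsilon_k$;

$(H_3)$ $\quad\|z_k-(x,x)\|\le\kappa_1\|x_k-x\|+\kappa_2\|x_{k-1}-x\|$ for all $x\in\mathcal H$.

All parameters are nonnegative, $\kappa:=\max(\kappa_1,\kappa_2)>0$, $\sum_k\varepsilon_k<\infty$, and

$(H_4)$ $\quad a:=\min(\inf_k c_ka_k,\ \inf_k c_kb_k)>0$.

Their main convergence theorem [2, Theorem 4.8] assumes in addition that

$$\inf_k c_k>0,\qquad \mu_H\text{ is concave on some interval }(0,r),\qquad H(z_0)<r. \tag{1}$$

It asserts that $(x_k)$ has finite length, converges to some $\bar x\in\operatorname{argmin}f$, and satisfies

$$\|x_n-\bar x\|\le\frac3a\,\mu_H(H(z_n)). \tag{2}$$

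The argument in [2] first develops the Lipschitz and subdifferential properties of conditioners (Propositions 3.4, 3.6, 3.7 and Theorems 3.8, 3.9). It then uses the identity

$$\mu_H'(H(z))\,\|\nabla H(z)\|=1 \tag{3}$$

at every iterate. However, [2, Theorem 3.8] gives (3) only at the points of a sublevel set that are farthest from the minimizers. It fails elsewhere: for $f(x)=x^2/2$ on $\mathbb R$, the points $(1,1)$ and $(0,1)$ have the same value of $H$, but gradient norms $1$ and $\sqrt2$. We know of no other proof of the theorem.

We prove finite length and convergence directly, with (1) replaced by the weaker condition $\sum_kc_k=\infty$. No regularity of $\mu_H$, no subdifferential calculus and no KL inequality is needed. **We do not prove (2) as printed, because it is false**, even under (1) and with $\varepsilon_k\equiv0$. We prove instead that

$$\|x_n-\bar x\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|\le C\Big(\frac1a\,\mu_H(H(z_n))+\sum_{k\ge n}\varepsilon_k\Big)\qquad(n\ge1). \tag{4}$$

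Here $C$ depends only on $\kappa/a$ and on $\dim\mathcal H$, which inf-compactness forces to be finite.

The closest earlier results without a KL inequality are the length bounds for self-contracted curves, due to Manselli and Pucci [13] and extended in [7, 8, 16]. They apply to gradient and proximal gradient iterates [4, 11], but the sequences considered here need not be self-contracted. From [13, 7] we take the idea that each piece of a path consumes width in a set of directions of definite measure. Induction on the dimension is used for related length problems in [16] and [3]. Cutting a sequence into minimal blocks in order to apply an induction hypothesis is a familiar device for products of projections; see for instance [10]. We use no result of these papers.

Section 2 fixes the notation and Section 3 proves the lemma on affine functions. Section 4 deduces the theorem and then gives two counterexamples to (2), which play no part in the proof.

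## 2 Notation and preliminaries

We write $d(x,S)$ for the distance from $x$ to $S$, $\operatorname{co}$ for the convex hull, $\operatorname{vol}$ for Lebesgue measure, and $t_+=\max(t,0)$. The space $\mathcal H\times\mathcal H$ carries its Hilbert norm.

Inf-compactness means that the sublevel sets of $f$ are compact. Since $f$ is continuous, $\{f\le1\}$ is a compact set with nonempty interior, so $\dim\mathcal H<\infty$.

The function $H$ is convex and continuously differentiable, $\min H=0$, and

$$S_H:=\operatorname{argmin}H=\{(x,x):x\in\operatorname{argmin}f\}$$

is compact. The only property of $\mu_H$ used in the proof of the theorem is its definition: $d(z,S_H)\le\mu_H(t)$ whenever $H(z)\le t$. The number $\mu_H(t)$ is finite because the sublevel sets of $H$ are bounded.

## 3 An inequality for affine functions

In our application, $s_k$ will measure the length of a step, $p_k$ will be a rescaled gradient, and $\ell_j$ will be essentially $\langle\cdot,z_j\rangle$. Condition (ii) below then says that $p_k$ separates $z_k$ from all later iterates with margin $s_k$.

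**Lemma 3.1** *For every integer $m\ge0$ and every $R>0$ there is a constant $C(m,R)\ge1$ with the following property. Let $B$ be a closed ball of radius $R$ in an $m$-dimensional Euclidean affine space, and let $J$ be a nonempty finite interval of integers. For $k\in J$, let $p_k\in B$, let $s_k\ge0$, and let $\ell_k$ be a real affine function on the space. Put*

$$G_{kj}=s_k+\ell_j(p_k)-\ell_k(p_k)\qquad(k,j\in J),$$

*and suppose that*

*(i) $\ell_{k+1}-\ell_k$ is $s_k$-Lipschitz whenever $k,k+1\in J$;*

*(ii) $G_{kj}\le0$ whenever $k<j$.*

*Then*

$$\sum_{k\in J}s_k\le C(m,R)\max_{k,j\in J}G_{kj}.$$

**Proof.** For a nonempty interval $I\subset J$, put

$$L_I=\sum_{k\in I}s_k,\qquad h_I=\max_{k,j\in I}G_{kj}.$$

Then $0\le s_k=G_{kk}\le h_I\le h_J$ for $k\in I$. We argue by induction on $m$.

If $m=0$, the $\ell_k$ are numbers and (ii) gives $s_k\le\ell_k-\ell_{k+1}$. Taking $J=\{1,\dots,N\}$, we get $L_J\le s_N+\ell_1-\ell_N=G_{N1}$. So $C(0,R)=1$ works.

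Let $m\ge1$, $C=C(m-1,R)$ and $\delta=1/(4C)$. Call $I$ *flat* if all the points $p_k$, $k\in I$, lie within distance $\delta$ of one affine hyperplane.

*Step 1: flat intervals.* Let $I$ be flat, with hyperplane $P$, and put $t_j=\sum_{i\in I,\,i<j}s_i$. By (i), $\ell_j-\ell_k$ is $|t_j-t_k|$-Lipschitz for $j,k\in I$. Replace $B$ and the $p_k$ by their orthogonal projections onto $P$, and replace $\ell_j$ by $\ell_j|_P-\delta t_j$. Condition (i) is preserved, and the new array $G'$ satisfies

$$G'_{kj}\le G_{kj}+\delta|t_j-t_k|-\delta(t_j-t_k)\qquad(k,j\in I).$$

Hence (ii) is preserved too, and $G'_{kj}\le h_I+2\delta L_I$. The induction hypothesis gives $L_I\le Ch_I+L_I/2$, that is,

$$L_I\le2Ch_I. \tag{5}$$

*Step 2: blocks.* Remove from $J$ its shortest non-flat initial interval, and repeat until the remainder is flat or empty. Call the removed intervals *blocks*. A block $I$ without its last index is flat, so (5) gives $L_I\le2Ch_I+h_I\le3Ch_I$. Consequently

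$$L_J\le2Ch_J+3C\sum_{I\text{ block}}h_I. \tag{6}$$

For each block $I$, choose $q=q(I)$ and $i=i(I)$ in $I$ with $G_{qi}=h_I$. For $k\in I$, the function $\ell_i-\ell_k$ is $L_I$-Lipschitz, and its value at $p_q$ is $G_{qi}-G_{qk}\ge0$. Therefore

$$G_{ki}\ge-2RL_I\ge-6RC\,h_I\qquad(k\in I). \tag{7}$$

Set $\lambda=1/(2+12RC)$ and

$$U_I=(1-\lambda)p_q+\lambda\operatorname{co}\{p_k:k\in I\}\subset B.$$

Since $I$ is not flat, we can pick $m+1$ of the points $p_k$, $k\in I$, in succession, each new one at distance greater than $\delta$ from the affine hull of the preceding ones. They span a simplex of volume at least $\delta^m/m!$. Thus

$$\operatorname{vol}U_I\ge(\lambda\delta)^m/m!. \tag{8}$$

*Step 3: telescoping.* We claim that

$$\sum_{I\text{ block}:\ u\in U_I}h_I\le2h_J\qquad\text{for every }u\in B. \tag{9}$$

Fix $u$. For each block $I$ in this sum, write $u$ as a convex combination $\sum_{k\in I}w_kp_k$ with $w_{q(I)}\ge1-\lambda$, and put

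$$\gamma_I=\sum_{k\in I}w_k\big(\ell_k(p_k)-s_k\big),\qquad M_I=\ell_{i(I)}(u).$$

Since $\ell_j$ is affine,

$$\ell_j(u)-\gamma_I=\sum_{k\in I}w_kG_{kj}\qquad(j\in J).$$

This quantity is always at most $h_J$. By (ii), it is at most $0$ when $j$ lies to the right of $I$. By (7), it is at least $(1-\lambda-6RC\lambda)h_I=h_I/2$ when $j=i(I)$.

List the blocks in the sum from left to right as $I_1,\dots,I_\nu$. The three bounds give $M_{I_{e+1}}\le\gamma_{I_e}$ for $e<\nu$, and

$$\frac12\sum_{e=1}^\nu h_{I_e}\le\sum_{e=1}^\nu(M_{I_e}-\gamma_{I_e})\le M_{I_1}-\gamma_{I_\nu}\le h_J.$$

This proves (9). Integrating (9) over $B$, and using (8) and $\operatorname{vol}B\le(2R)^m$, we obtain

$$\sum_{I\text{ block}}h_I\le2\,m!\Big(\frac{2R}{\lambda\delta}\Big)^mh_J.$$

Together with (6), this completes the induction. ⊠

## 4 Convergence analysis of the inexact descent scheme

### 4.1 Convergence results

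**Theorem 4.1** *Let $f:\mathcal H\to\mathbb R$ be convex, continuously differentiable and inf-compact, with $\min f=0$. Let $(x_k)$ and $(z_k)$ satisfy $(H_1)$–$(H_4)$, with $\sum_k\varepsilon_k<\infty$. Then $(x_k)$ has finite length and converges strongly to a point $\bar x$, and (4) holds for all $n\ge1$ with*

$$C=C(2\dim\mathcal H,\ 2\kappa/a).$$

*If $\sum_kc_k=\infty$, in particular if $\inf_kc_k>0$, then $\bar x\in\operatorname{argmin}f$.*

**Proof.** For $k\ge1$, put

$$s_k=\|x_{k+1}-x_k\|+\|x_k-x_{k-1}\|,\qquad E_k=\sum_{j\ge k}\varepsilon_j,\qquad g_k=\frac{2c_k\nabla H(z_k)}{a(s_k+\varepsilon_k)},$$

with $g_k=0$ if $s_k+\varepsilon_k=0$. By $(H_1)$, the sequence $(H(z_k))_{k\ge1}$ is nonincreasing. By $(H_2)$, $\|g_k\|\le2/a$. By $(H_3)$ at the indices $k$ and $k+1$, both with $x=x_k$,

$$\|z_{k+1}-z_k\|\le\kappa s_k. \tag{10}$$

Let $w$ satisfy $H(w)\le H(z_{k+1})$. Convexity, $(H_1)$ and $(H_4)$ give

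$$c_k\langle\nabla H(z_k),z_k-w\rangle\ge c_k\big(H(z_k)-H(z_{k+1})\big)\ge\frac a2s_k^2\ge\frac a2(s_k-\varepsilon_k)(s_k+\varepsilon_k), \tag{11}$$

so that $\langle g_k,z_k-w\rangle\ge s_k-\varepsilon_k$.

We apply Lemma 3.1 in $\mathcal H\times\mathcal H$ with

$$J=\{n,\dots,N\},\qquad R=2\kappa/a,\qquad p_k=\kappa g_k,\qquad \ell_j(p)=\kappa^{-1}\langle p,z_j\rangle+E_j.$$

Condition (i) is (10). For every $w$ as above,

$$G_{kj}=s_k+\langle g_k,z_j-z_k\rangle+E_j-E_k\le\langle g_k,z_j-w\rangle+E_j-E_{k+1}.$$

If $j>k$, the choice $w=z_j$ gives (ii). For arbitrary $k,j\in J$, taking for $w$ the point of $S_H$ nearest to $z_j$ gives

$$G_{kj}\le\frac2a\,\mu_H(H(z_n))+E_n.$$

Applying the lemma and letting $N\to\infty$, we find

$$2\sum_{k\ge n}\|x_{k+1}-x_k\|\le\sum_{k\ge n}s_k\le C\Big(\frac2a\,\mu_H(H(z_n))+E_n\Big).$$

Thus $(x_k)$ has finite length, converges to some $\bar x$, and satisfies (4).

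Finally, $z_k\to(\bar x,\bar x)$ by $(H_3)$, and $\sum_kc_k\|\nabla H(z_k)\|<\infty$ by $(H_2)$. If $\sum_kc_k=\infty$, the continuity of $\nabla H$ forces $\nabla H(\bar x,\bar x)=0$. Hence $\bar x\in\operatorname{argmin}f$. ⊠

**Remark 4.2** If $\mu_H$ does satisfy a KL inequality along the sequence, the classical argument of [1] gives (4) with $C=1$. Indeed, suppose that $\mu_H$ is concave and differentiable on $(0,r)$, that $H(z_1)<r$, and that

$$\mu_H'(H(z_k))\,\|\nabla H(z_k)\|\ge1\quad\text{whenever }k\ge1\text{ and }H(z_k)>0. \tag{12}$$

For such $k$, (11), $(H_2)$ and concavity yield

$$\frac a2(s_k-\varepsilon_k)\le\frac{H(z_k)-H(z_{k+1})}{\|\nabla H(z_k)\|}\le\mu_H(H(z_k))-\mu_H(H(z_{k+1})).$$

If $H(z_k)=0$, then $s_k=0$. Summing over $k\ge n$ gives the claim. In particular, (2) holds for $n\ge1$ under these additional assumptions when $\varepsilon_k\equiv0$.

### 4.2 Necessity of the corrections to the estimate

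Both examples satisfy all the assumptions of [2, Theorem 4.8], including (1). In both, $z_k=(y_k,y_k)$, so that $H(z_k)=f(y_k)$ and $\|\nabla H(z_k)\|=\|\nabla f(y_k)\|$.

**Example 4.3 (The error term is necessary).** Let $f(x)=x^2/2$ on $\mathbb R$. Then $H$ is a positive definite quadratic form, so $\mu_H(t)=\mu_H(1)\sqrt t$, which is concave. For $0<\eta<1/2$, take

$$(x_k)_{k\ge0}=(0,1,0,0,\dots),\qquad(y_k)_{k\ge0}=(2\eta,2\eta,\eta,0,0,\dots),$$

$$a_k=b_k=\eta^2/2,\qquad c_k=2/\eta^2,\qquad\varepsilon_k=c_ky_k.$$

Conditions $(H_1)$ and $(H_2)$ hold by direct substitution, and $(H_4)$ holds with $a=1$. Since $y_k$ lies between $x_{k-1}$ and $x_k$, $(H_3)$ holds with $\kappa_1=\kappa_2=\sqrt2$.

Now $|x_1-\bar x|=1$, whereas $\mu_H(H(z_1))=\sqrt2\,\eta\,\mu_H(1)\to0$ as $\eta\to0$. So (4) fails without its error term, whatever the constant $C$.

**Example 4.4 (The constant must depend on the dimension).** Here $\varepsilon_k\equiv0$. Let $N\ge2$ be an integer, let $\tau>0$, and let $e_0,\dots,e_N$ be the canonical basis of $\mathbb R^{N+1}$. Put

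$$S=[0,N\tau]e_0,\qquad A=N^{(N+1)/2}\tau^{N-2},\qquad A_k=2^{(N-k)_+}A,$$

$$f(x)=d(x,S)^N+\sum_{i=1}^NA_i\langle x,e_i\rangle_+^2.$$

This function is convex, continuously differentiable and inf-compact, with $\min f=0$ and $\operatorname{argmin}f=S$.

*The conditioner.* If $\rho=d(u,S)$ and $\sigma=\|u-v\|$, then

$$d((u,v),S_H)^2\le\rho^2+(\rho+\sigma)^2,\qquad H(u,v)\ge\rho^N+\sigma^2/2.$$

Both are equalities for $u=-\rho e_1$ and $v=-(\rho+\sigma)e_1$. Hence

$$\mu_H(t)=\max\Big\{\sqrt{\rho^2+(\rho+\sigma)^2}:\ \rho,\sigma\ge0,\ \rho^N+\sigma^2/2\le t\Big\}.$$

Thus $\mu_H$ is semialgebraic, does not depend on $\tau$, and satisfies

$$\sqrt{2t}\le\mu_H(t)\le\sqrt2\,t^{1/N}+\sqrt{2t}\le3t^{1/N}\qquad(0\le t\le1). \tag{13}$$

By the monotonicity theorem [17], a semialgebraic function on $(0,1)$ is of class $C^2$, with second derivative of constant sign, on some interval $(0,r)$ with $r\le1$. If $\mu_H$ were convex there, then $\mu_H(0^+)=0$ would give $\mu_H(t)=O(t)$ as $t\to0$, contrary to (13). So $\mu_H$ is concave on $(0,r)$. Fix $\tau$ with $(4\tau\sqrt N)^N<r$.

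*The sequences.* Let

$$x_k=\tau(ke_0+e_{k+1}+\dots+e_N)\quad(0\le k\le N),\qquad x_k=x_N=N\tau e_0\quad(k>N).$$

Let $y_0=x_0$ and $y_k=(x_{k-1}+x_k)/2$ for $k\ge1$. Then $(H_3)$ holds with $\kappa_1=\kappa_2=1$.

For $1\le k\le N$ we have $\|x_k-x_{k-1}\|=\sqrt2\,\tau$. The coordinate of $y_k$ along $e_i$ is $0$ for $1\le i<k$, is $\tau/2$ for $i=k$, and is $\tau$ for $i>k$. Every term of $f$ is nonincreasing along $(y_k)$, and $d(y_k,S)\le\tau\sqrt N$. Therefore

$$f(y_k)-f(y_{k+1})\ge\frac{A_k\tau^2}4,\qquad\|\nabla f(y_k)\|\le A\tau+A_k\tau+2\tau\sum_{i=k+1}^NA_i\le4A_k\tau.$$

So $(H_1)$ and $(H_2)$ hold with $a_k=b_k=A_k/16$ and $c_k=1/(4A_k)$. For $k>N$ both conditions read $0\le0$. Moreover $a=1/64$, $\inf_kc_k>0$, and

$$H(z_1)\le H(z_0)\le(\tau\sqrt N)^N\big(1+2^N\sqrt N\big)\le(4\tau\sqrt N)^N<r.$$

*Failure of (2).* We have $\|x_1-\bar x\|\ge(N-1)\tau$, while (13) gives $\mu_H(H(z_1))\le12\tau\sqrt N$. Hence

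$$\frac{\|x_1-\bar x\|}{\mu_H(H(z_1))}\ge\frac{N-1}{12\sqrt N}\longrightarrow\infty\qquad(N\to\infty).$$

Thus (2) is false for large $N$. It remains false if $3/a$ is replaced by any constant depending only on $a,\kappa_1,\kappa_2$. By Remark 4.2, the inequality (12) also fails here, so the argument of [2] cannot be repaired by weakening (3) to an inequality.

### 4.3 Conclusion

For continuously differentiable inf-compact convex functions, the finite length and convergence assertions of [2, Theorem 4.8] follow from the gradient inequality and Lemma 3.1. The conditioner $\mu_H$ controls the remaining length, in the sense of (4), even when it is not concave or does not satisfy a KL inequality.

The constant produced by the induction grows very quickly with the dimension, whereas Example 4.4 only forces growth of order $\sqrt{\dim\mathcal H}$. We have not determined its optimal order, and we make no claim about the complexity estimates of [2, Section 4.2].
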